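# Perfectly secret intrinsic formation using exogenous systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic formation control seeks controllers and performance indices from which the desired formation cannot be stolen. This paper determines what it takes to meet that goal exactly. We consider $N$ single-integrator agents in $\mathbb R^d$ on a connected graph, each with a local exogenous system. They must reach an arbitrary formation in a known cube from every initial state, and the data stored in any $r<N$ agents must have the same distribution for all formations. Let $\Lambda_r$ be the largest ratio of size to vertex boundary among sets of at most $r$ agents. For $C^1$ controllers with an exponentially stable equilibrium, the least exogenous order per agent is exactly $\lceil d\Lambda_r\rceil$. For linear controllers with public gains and secret offsets, a solution exists if and only if $2r<N$. The least order is then exactly $\lceil d\Lambda_{2r}\rceil$, and the offsets cannot be integrable. With bounded secret gains, order $2\lceil(d+2)\Lambda_r\rceil+d+4$ suffices for every $r<N$, and the closed loop is linear quadratic optimal for an index that does not depend on the formation. No uniform convergence rate is claimed for that design. Linear controllers with coefficients of a fixed size need time proportional to $r$, and a separate design attains this time.

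**Keywords:** multi-agent system, intrinsic formation control, exogenous system, perfect secrecy, quadratic optimal control

## 1 Introduction

A formation controller usually stores the pattern that it is meant to produce, so whoever reads the controller learns about the mission. Intrinsic formation control avoids storing the pattern. It was first developed for symmetric configurations, such as great circles and regular polyhedra, which can be generated by the interaction graph [2–4].

Xu, Zhou, Wang and Hu [1] reached essentially arbitrary formations by adding an exogenous system to a linear quadratic problem. They sought an exogenous system of least dimension, and gave protection against theft as a main motivation. In their design, however, the kernel of the state weight $Q$ is the line spanned by the desired formation [1, Theorem 3]. The formation is not displayed, but it can be computed from the index. This leaves a basic question. Can controllers produce an arbitrary formation while the stolen ones contain *no information* about it, and how large must the exogenous systems be?

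Work on privacy in cooperative control addresses other threats. It protects cost weights by noise [5], encrypts the states sent to a coordinator [6], or hides trajectories [7]. In [8], the target spacing of a platoon is protected from a class of observers attached to one vehicle. Secret sharing [9] gives perfect secrecy and has been used in digital control [10], but it relies on modular arithmetic. Its real-valued counterpart [11] has small but nonzero leakage. We are not aware of an earlier perfectly secret formation controller within the class of ordinary differential equations, or of a bound on its order.

Stealing all controllers reveals the formation, since the thief can simulate them. We therefore ask that any $r<N$ of them have a distribution independent of the formation. For single-integrator agents and formations in a known cube, the answer depends on one isoperimetric quantity of the graph, $\Lambda_r$, defined in (3).

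1. For $C^1$ controllers with an exponentially stable equilibrium, the least order is exactly $\lceil d\Lambda_r\rceil$ (Theorems 1 and 4). Exogenous states are thus always necessary. On expander graphs, a fixed number per agent protects against half of the team.
2. For linear controllers with public gains, the least order is exactly $\lceil d\Lambda_{2r}\rceil$ if $2r<N$, and no order suffices otherwise. The secret offsets must be heavy-tailed (Theorems 2 and 5).
3. With bounded secret gains, linear controllers work for every $r<N$, with order at most $6\lceil d\Lambda_r\rceil+d+4$. They solve an optimal control problem of the kind studied in [1], whose index and optimal feedback are the same for all formations (Theorem 6). This is the main result. It gives no uniform convergence rate.
4. The least settling time of linear controllers with coefficients of a fixed size is proportional to $r$ (Theorem 3 and Proposition 1).

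The main tool turns arbitrarily small leakage into zero leakage while keeping the formation exact (Lemmas 2 and 3). Repairing marginals one at a time is reminiscent of Alon, Goldreich and Mansour [12], where there is no constraint on the support. The closest earlier fact is that three non-integrable random variables with fixed individual laws can have different constant sums [13, 14]. That corresponds to one scalar secret and $r=1$.

Several other ingredients are known. Lemma 1 uses the linking argument for structured systems [15], and connectivity conditions for secret sharing circuits appear in [16]. Theorem 4 uses linear secret sharing on a torus. Proposition 1 uses Kilian's randomization of a product [17]. Theorem 3 uses the relation between secrecy and low-degree moments [18].

Section 2 formulates the problem. Section 3 proves the lower bounds, and Section 4 gives the designs. Section 5 contains examples. Table 1 lists the notation.

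**Table 1. Notations**

| Notation | Definition |
|---|---|
| $\mathcal V$, $S^c$ | Set of agents; complement of $S$ |
| $\partial S$ | Agents outside $S$ with a neighbor in $S$ |
| $z_S$, $A_{S,T}$ | Blocks of a vector or matrix indexed by $S$ and $T$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_\infty$ | Euclidean and maximum norms, and their induced norms |
| $\mathbf 1$ | Vector of ones |
| $\mathbb T$ | The circle $\mathbb R/\mathbb Z$ |

## 2 Problem formulation

Consider $N\ge2$ agents $\dot x_i=u_i$, $x_i\in\mathbb R^d$, on a connected undirected graph, and let $n=Nd$. A known coupling between neighbors, such as the Laplacian term in [1], can be absorbed into $u_i$. The desired formation is a vector $p\in\mathcal P=[-1,1]^n$.

Agent $i$ has an exogenous state $w_i\in\mathbb R^k$. With $\bar x_i=(x_i,w_i)$, the closed loop is
$$\dot{\bar x}_i=f_i\big(\bar x_{\{i\}\cup\partial\{i\}}\big),\qquad i\in\mathcal V,\tag{1}$$
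where $f_i$ is of class $C^1$. The map $f_i$ is everything that agent $i$ stores. We call it the *share* of agent $i$.

**Definition 1.** A *scheme of order $k$* assigns to each $p\in\mathcal P$ a probability law for $(f_1,\dots,f_N)$ such that, almost surely, (1) has a globally asymptotically stable equilibrium with a Hurwitz Jacobian and with $x=p$. The scheme is *$r$-secret* if, whenever $|S|\le r$, the law of $f_S$ does not depend on $p$.

The shares are drawn once, before the mission. Reading any $r$ of them leaves every prior distribution on the formation unchanged, whatever the computing power of the reader. Even the destinations of the inspected agents stay hidden. The definition concerns stored data only, since an observer of the mission sees the formation appear.

A scheme is *linear* if (1) has the form
$$\dot{\bar x}=A\bar x+b.\tag{2}$$
The matrix $A$ is then *local*, meaning that its block $(i,j)$ vanishes unless $i=j$ or $i$ and $j$ are neighbors. The share of agent $i$ is block row $i$ of $[A\ \ b]$. A linear scheme has *public gains* if $A$ is a fixed matrix, so that only the offsets $b_i$ are secret.

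Throughout, $1\le r\le N-1$. Define
$$\Lambda_r=\max_{1\le|S|\le r}\frac{|S|}{|\partial S|}.\tag{3}$$
This number is finite because the graph is connected.

**Remark 1.** If only relative positions are measured, one can treat $x_i$ as an internal reference and track it with a displacement-based law. This gives the formation up to translation, adds $d$ states, and stores no further secret.

## 3 Forward problem: limits of secrecy

In this section we describe what a set of agents can infer from its own steady-state equations.

### 3.1 A bound for all schemes

**Theorem 1** (Order bound). *Every $r$-secret scheme has order $k\ge\lceil d\Lambda_r\rceil$. In any scheme of smaller order, the shares of some set of at most $r$ agents confine $p$ to a Lebesgue null set.*

*Proof.* Suppose that $|S|\le r$ and $k|\partial S|<d|S|$. The map $f_S$ has $(d+k)|S|$ components and depends only on $\bar x_{S\cup\partial S}$. Let $Z(f_S)$ be the set of its zeros at which its derivative is onto. This is a $C^1$ manifold of dimension
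$$(d+k)|\partial S|<d\,|S\cup\partial S|.\tag{4}$$
Its projection to the coordinates $x_{S\cup\partial S}$ is therefore a null set.

At the equilibrium, the Jacobian of (1) is invertible, so the rows belonging to $S$ are independent. Hence $p_{S\cup\partial S}$ lies in this null set almost surely. This proves the second assertion.

Let $E$ be the set of pairs $(f_S,p)$ for which $p_{S\cup\partial S}$ lies in the projection of $Z(f_S)$. Bounding the norm of the zero from above and the least singular value of the derivative from below writes $E$ as a countable union of closed sets, in the topology of local $C^1$ convergence. If $f_S$ had the same law $\nu$ for every $p$, each section of $E$ with $p$ fixed would have $\nu$-measure one. Each section with $f_S$ fixed is null. This contradicts Fubini's theorem. ∎

**Remark 2.** The closed loop in [1] is only marginally stable and keeps information in $w(0)$. For linear systems this does not lower the bound. Fix $x(0)=0$, include $w_i(0)$ in the share, and require only that this trajectory converge. For two trajectories consistent with the data of $S$, the difference of the states $\bar x_S$ stays in the controllable subspace $\mathcal R$ of $(A_{S,S},A_{S,\partial S})$. The difference of the limits lies in the kernel of the surjection
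$$[A_{S,S}\ \ A_{S,\partial S}]:\mathcal R\times\mathbb R^{(d+k)|\partial S|}\to\mathcal R.$$
This kernel has dimension $(d+k)|\partial S|$, so (4) applies again.

### 3.2 Linear schemes with public gains

**Theorem 2** (Order bound for public gains). *If an $r$-secret linear scheme has public gains, then $2r<N$ and $k\ge\lceil d\Lambda_{2r}\rceil$. Moreover, $\mathbb E\|b\|=\infty$.*

*Proof.* If one of the first two claims fails, there is a set $U$ with $|U|\le2r$ and $k|\partial U|<d|U|$. When $2r\ge N$, take $U=\mathcal V$.

By the dimension count (4), some nonzero functional $h^\top x$ vanishes on the kernel of $A_{U,\mathcal V}$. It is thus a combination of the rows of $A_{U,\mathcal V}$. At the equilibrium this gives $h^\top p=a^\top b_U$ for a fixed vector $a$.

Split $U$ into disjoint sets $S$ and $T$ of size at most $r$. Then
$$a_S^\top b_S=h^\top p-a_T^\top b_T .$$
The laws of $a_S^\top b_S$ and $a_T^\top b_T$ do not depend on $p$. Varying $p$ shows that a probability law on $\mathbb R$ is invariant under a nonzero translation, which is impossible.

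Finally, the law of each $b_i$ is independent of $p$. If $b$ were integrable, $p$ would be the position part of $-A^{-1}\mathbb Eb$, which does not depend on $p$. ∎

### 3.3 Settling time of linear schemes

**Theorem 3** (Time bound). *Consider an $r$-secret linear scheme of any order with $\|A\|_\infty\le\alpha$ and $\|b\|_\infty\le\alpha$ almost surely. Let $\bar x(0)=0$ and $0\le t\le(r+1)/(2e\alpha)$. Then, for $p=\mathbf 1$ or for $p=-\mathbf 1$,*
$$\mathbb E\|x(t)-p\|_\infty\ge1-2^{-r}.$$

*Proof.* We have $\bar x(t)=\sum_{j\ge1}t^jA^{j-1}b/j!$. Each entry of $A^{j-1}b$ is a sum of products of $j$ coefficients, and each product involves at most $j$ shares. For $j\le r$, its mean is independent of $p$.

For $j>r$, the $j$th term has maximum norm at most $(e\alpha t/j)^j\le2^{-j}$. The means of $x(t)$ for $p=\pm\mathbf 1$ thus differ by at most $2^{1-r}$, while the two targets differ by $2$. The triangle inequality completes the proof. ∎

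## 4 Inverse problem: system design

The design has three steps. In step 1, we construct a public network in which the agents outside any small set can produce every steady output. In step 2, we show how to choose real-valued shares with no leakage. In step 3, we construct the linear exogenous system and the performance index.

### 4.1 Step 1: design of the public network

**Lemma 1** (Public network). *Let $m\ge1$, $1\le\tau<N$ and $\kappa\ge m\Lambda_\tau$ be integers. There are local matrices $W\in\mathbb R^{\kappa N\times\kappa N}$ and $C\in\mathbb R^{mN\times\kappa N}$ such that $\|W\|<1$, the matrix $\Gamma=C(I-W)^{-1}$ has integer entries, and $\Gamma_{S,S^c}$ has full row rank whenever $|S|\le\tau$.*

*Proof.* Give each agent $\kappa$ state nodes and $m$ output nodes. Draw an arc from each state node to every other node of the same agent and to every node of its neighbors. Fix $S$. The sources are the state nodes of $S^c$, and the sinks are the output nodes of $S$.

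Let $Y$ be a set of nodes meeting every path from a source to a sink. Let $Z$ be the set of agents whose state nodes all lie in $Y$. Let $R$ be the set of agents with a state node reachable from a source by a path avoiding $Y$. Then
$$S^c\subseteq R\cup Z,\qquad \partial R\subseteq Z.$$
Put $U=S\setminus(R\cup\partial R)$. All output nodes of $S\setminus U$ lie in $Y$. An agent of $\partial U$ is not in $R$ and belongs to $S^c$ or to $\partial R$, so it belongs to $Z$. Therefore
$$|Y|\ge\kappa|\partial U|+m(|S|-|U|)\ge m|S|.$$

By Menger's theorem, there are $m|S|$ disjoint paths from sources to sinks. Set the entries of $W$ and $C$ on their arcs equal to $1/2$, and all other entries to zero. The submatrix of $\Gamma$ joining the starting nodes to the sinks is then diagonal and invertible, up to ordering.

Thus, for each $S$, some maximal minor of $\Gamma_{S,S^c}$ is a nonzero rational function of the local entries. Choose rational entries with $\|W\|<1$ at which none of these minors vanishes. Then scale $C$ to clear the denominators of $\Gamma$. ∎

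Let $q=m+\kappa$. For $\beta=(\beta_i)$ with $\beta_i=(\beta_i^y,\beta_i^\omega)\in\mathbb R^m\times\mathbb R^\kappa$, define
$$\Pi\beta=\beta^y+\Gamma\beta^\omega.$$
By Lemma 1, $\beta^\omega_{S^c}$ can set the outputs of $S$, after which $\beta^y_{S^c}$ can set the remaining outputs. Hence
$$\beta\mapsto(\Pi\beta,\beta_S)\ \text{ is onto whenever }|S|\le\tau.\tag{5}$$
Together with a periodic nonlinearity, this already attains the bound of Theorem 1.

**Theorem 4** (Scheme of least order). *There is an $r$-secret scheme of order $\lceil d\Lambda_r\rceil$ whose closed loop is smooth and globally exponentially stable.*

*Proof.* Apply Lemma 1 with $m=d$, $\tau=r$ and $\kappa=\lceil d\Lambda_r\rceil$. With the sine acting entrywise, take
$$\dot w=(W-I)w+\beta^\omega,\qquad \dot x=-x+\sin\big(2\pi(Cw+\beta^y)\big).$$
This cascade is globally exponentially stable, its Jacobian is Hurwitz, and $x$ tends to $\sin(2\pi\Pi\beta)$. The share of agent $i$ is determined by $\beta_i$.

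The integer matrix $\Pi$ defines a homomorphism $\mathbb T^{qN}\to\mathbb T^n$. Draw $\beta$ uniformly from the coset $\{\Pi\beta=\arcsin(p)/2\pi\}$ and represent its entries in $[0,1)$. By (5), the kernel of the homomorphism projects onto $\mathbb T^{q|S|}$ for $|S|\le r$. Hence $\beta_S$ is uniform for every $p$. ∎

### 4.2 Step 2: design of the distribution of the shares

A linear system cannot reduce modulo one. Large random masks make the leakage small, but a probability law on a vector space is never translation invariant. We now remove the remaining leakage.

Call $\rho(p,g)\ge0$ a *regular density* if it is continuous and compactly supported on $\mathcal P\times\mathbb R^D$ and its integral in $g$ is independent of $p$. It need not have mass one. Its *leakage* is
$$\ell(\rho)=\int\max_{p\in\mathcal P}|\rho(p,g)-\rho(0,g)|\,dg.$$
Leakage is subadditive. Integration along fibers shows that the image of a regular density under a surjective affine map, independent of $p$, is regular and has no larger leakage.

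Fix a finite index set $\mathcal I$, a family $\mathcal S$ of its subsets that is closed under taking subsets, and an open set $\Omega\subseteq\mathbb R^q$. For each $p$, let $\mathcal F_p\subseteq\Omega^{\mathcal I}$ be a Borel set. It will be the set of parameters that produce $p$.

A *partial scheme* is a family $\mu=(\mu_p)$ of finite measures, with $\mu_p$ concentrated on $\mathcal F_p$, whose marginal on each $T\in\mathcal S$ has a regular density supported in $\mathcal P\times\Omega^T$. Write $\ell_T(\mu)$ for the leakage of this density. All $\mu_p$ have the same mass, so $\ell_\emptyset(\mu)=0$.

**Lemma 2** (Removal of leakage). *Suppose that, for every $S\in\mathcal S$, every regular density $\phi$ supported in $\mathcal P\times\Omega^S$ and every $\eta>0$, there is a partial scheme $\sigma$ with marginal $\phi$ on $S$ such that, for all $T\in\mathcal S$,*
$$\ell_T(\sigma)\le\eta+\begin{cases}\ell_S(\sigma),&T\supseteq S,\\[2pt] \max_{R\subsetneq S}\ell_R(\sigma),&T\not\supseteq S.\end{cases}\tag{6}$$
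*Then there are probability measures on the sets $\mathcal F_p$ whose marginals on every $T\in\mathcal S$ are independent of $p$.*

*Proof.* Taking $S=\emptyset$ and $\phi=1$ gives a partial scheme of mass one. We improve it by adding measures.

Let $\mu$ be a partial scheme with marginal density $\rho$ on $S$. Put
$$\phi(p,g)=\rho(0,g)-\rho(p,g)+\max_{p'\in\mathcal P}|\rho(p',g)-\rho(0,g)|.\tag{7}$$
This is a regular density of mass $\ell_S(\mu)$. Let $\sigma$ be the partial scheme given by the hypothesis. We call the passage from $\mu$ to $\mu+\sigma$ the *repair* of $S$. It gives $\ell_S(\mu+\sigma)=0$. Also, (7) shows that $\ell_R(\sigma)=\ell_R(\mu)$ for every $R\subseteq S$.

List $\mathcal S$ as $S_1,\dots,S_J$ in order of nondecreasing size, and repair the sets in this order, with the same $\eta$. Let $\varepsilon>0$ be the largest leakage at the start. After $j$ repairs, let $a_j$ be the largest leakage over $\mathcal S$, and let $b_j$ be the largest over $S_1,\dots,S_j$, with $b_0=0$.

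No set preceding $S_j$ contains it, and all proper subsets of $S_j$ precede it. Thus (6) gives
$$a_j\le2a_{j-1}+\eta,\qquad b_j\le2b_{j-1}+\eta.$$
Consequently $a_j\le2^j(\varepsilon+\eta)$ and $a_J=b_J\le2^J\eta$. Choose $\eta=2^{-J-1}\varepsilon$. One pass through the list then halves the largest leakage and adds mass at most $\sum_{j<J}a_j\le2^{J+1}\varepsilon$.

Repeat the pass, stopping if the leakage becomes zero. The added masses are summable and independent of $p$. For each $p$, the measures therefore increase, in total variation, to a finite measure concentrated on $\mathcal F_p$. The $L^1$ distance between the marginals for $p$ and for $0$ is at most the leakage, so it vanishes in the limit. Divide by the common mass. ∎

The next lemma is used to verify (6). Let $\Theta$ be a linear map on $(\mathbb R^q)^{\mathcal I}$. Call $S\subseteq\mathcal I$ *free* if $\gamma\mapsto(\Theta\gamma,\gamma_S)$ is onto. Subsets of free sets are free.

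For a free set $S$, fix linear maps $L$ and $L_a$, $a\in S$, such that
$$\Theta Ly=y,\quad (Ly)_S=0,\qquad \Theta L_ag=0,\quad (L_ag)_a=g,\quad (L_ag)_{S\setminus\{a\}}=0.$$
Let $\mathcal K=\{\gamma:\Theta\gamma=0,\ \gamma_S=0\}$, and fix a continuous probability density $\chi$ supported in the unit ball of $\mathcal K$.

Let $y(p)=y^0+Yp$ be an affine map, and let $c_a$ ($a\in S$) and $c_*$ be positive weights. Give $(g_S,\xi)$ the density $\phi(p,g_S)\chi(\xi)$, where $\phi$ is regular, and set
$$\gamma=Ly(p)+\sum_{a\in S}c_aL_ag_a+c_*\xi.\tag{8}$$
Then $\Theta\gamma=y(p)$, and $\gamma_a=c_ag_a$ for $a\in S$. The variables $(g_S,\xi)$ are affine coordinates on $\{\Theta\gamma=y(p)\}$. Thus $\gamma$ is absolutely continuous on this affine space, and $\gamma_T$ has a regular density for every free $T$.

**Lemma 3** (Masking). *Given $\phi$, $Y$ and $\eta>0$, there is a number $K_0$ with the following property. Let $H\subseteq S\setminus T$, with $T\cup H$ free. Suppose that $c_*$ and all $c_b$ with $b\in S\setminus(T\cup H)$ are at least*
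$$K_0\max\{1,\ c_a\ (a\in H)\}.$$
*Then, for every $y^0$, the leakage of $\gamma_T$ is at most $\eta$ plus the leakage of $g_{S\setminus H}$.*

*Proof.* There are finitely many pairs $(T,H)$, so we may fix one. Let $L'$ and $L'_a$ be the maps associated with the free set $T\cup H$. The vector
$$\delta=(L-L')Yp+\sum_{a\in H}c_a(L_a-L'_a)g_a$$
lies in $\operatorname{Ker}\Theta$ and vanishes on $S\cap(T\cup H)$. Therefore
$$\delta=\sum_{b\in S\setminus(T\cup H)}L_b\delta_b+\delta_*,\qquad \delta_*\in\mathcal K.$$
Put $\tilde g_b=g_b+\delta_b/c_b$ for $b\in S\setminus H$, and $\tilde\xi=\xi+\delta_*/c_*$. Then (8) becomes
$$\gamma=\Big(L'Yp+\sum_{a\in H}c_aL'_ag_a\Big)+Ly^0+\sum_{b\in S\setminus H}c_bL_b\tilde g_b+c_*\tilde\xi.$$
The bracket vanishes on $T$. Hence $\gamma_T$ is an affine function of $(\tilde g,\tilde\xi)$ that does not depend on $p$. This function is onto because $T$ is free. It suffices to bound the leakage of $(\tilde g,\tilde\xi)$.

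The shifts $\delta_b/c_b$ and $\delta_*/c_*$ depend only on $(p,g_H)$. They are zero for $b\in T$, and are otherwise $O(1/K_0)$, uniformly on the support of $\phi$. The density of $(\tilde g,\tilde\xi)$ is
$$\int\phi\big(p,g_H,(\tilde g_b-\delta_b/c_b)_b\big)\,\chi(\tilde\xi-\delta_*/c_*)\,dg_H.$$
As $K_0\to\infty$, its support stays in a fixed compact set. By uniform continuity, it converges uniformly, also in $p$, to $\chi(\tilde\xi)\int\phi(p,g_H,\tilde g)\,dg_H$. The leakage of this limit is that of $g_{S\setminus H}$. ∎

We first use the two lemmas to attain the bound of Theorem 2.

**Theorem 5** (Public gains of least order). *If $2r<N$, there is an $r$-secret linear scheme with public gains and order $\lceil d\Lambda_{2r}\rceil$.*

*Proof.* Apply Lemma 1 with $m=d$, $\tau=2r$ and $\kappa=\lceil d\Lambda_{2r}\rceil$, and take
$$\dot w=(W-I)w+\beta^\omega,\qquad \dot x=-x+Cw+\beta^y.$$
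The system matrix is Hurwitz, and $x$ tends to $\Pi\beta$.

Let $\mathcal I=\mathcal V$, $\mathcal S=\{S:|S|\le r\}$, $\Omega=\mathbb R^q$ and $\mathcal F_p=\{\Pi\beta=p\}$. Given $S$, $\phi$ and $\eta$, define $\beta=\gamma$ by (8), with $\Theta=\Pi$, $y(p)=p$, $c_a=1$ and $c_*$ large. For $T\in\mathcal S$, the set $S\cup T$ is free by (5). Lemma 3 with $H=S\setminus T$ gives $\ell_T\le\eta+\ell_{S\cap T}$. This implies (6), and Lemma 2 applies. ∎

### 4.3 Step 3: design of the exogenous system and the performance index

By Theorem 2, secret offsets alone cannot protect against half of the team, and they cannot be bounded. We overcome both limits by storing gains that multiply internal *carrier* signals. The size of a carrier can be set by other agents, so a gain does not reveal the size of its own contribution.

Apply Lemma 1 with $m=d+2$, $\tau=r$ and $\kappa=\lceil(d+2)\Lambda_r\rceil$. Agent $i$ has states
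$$z_i=(x_i,s_i,\omega_i)\in\mathbb R^d\times\mathbb R^2\times\mathbb R^\kappa=\mathbb R^q,\qquad \lambda_i\in\mathbb R^q,$$
where $s_i=(s_{i1},s_{i2})$ are its two carriers. Write $y_i=(x_i,s_i)$. Define a public local matrix $M_0$ and a matrix $M$ by
$$(M_0z)_i=\big((y-C\omega)_i,\ (\omega-W\omega)_i\big),\qquad (Mz)_i=(M_0z)_i-g_{i1}s_{i1}-g_{i2}s_{i2}.\tag{9}$$
The vectors $g_{i1},g_{i2}\in\mathbb R^q$ are the secret gains of agent $i$. Let $b^0$ have ones in the carrier coordinates and zeros elsewhere. Consider the problem
$$\begin{aligned}\min_v\ \ &\frac12\int_0^\infty\big(\|\lambda\|^2+\|v\|^2\big)\,dt,\\ \text{s.t.}\ \ &\dot z=-M^\top\lambda,\qquad \dot\lambda=Mz-b^0+v.\end{aligned}\tag{10}$$
The exogenous state is $w_i=(s_i,\omega_i,\lambda_i)$, and $u_i$ is minus the first $d$ entries of $\lambda_i$. This is the architecture of [1], with a public constant input and with the state weight placed on $w$. The secret gains occur only in the diagonal blocks of $M$, so those of agent $i$ appear only in its own equations.

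**Theorem 6** (Perfectly secret optimal formation). *For every connected graph and every $1\le r<N$, there are laws for the gains, indexed by $p\in\mathcal P$ and supported in one bounded set, with the following properties.*

*(i) Almost surely, the optimal control of (10) is $v_i=-\lambda_i$, the closed loop is Hurwitz, and $x(t)\to p$ from every initial state.*

*(ii) The joint law of the gains of any $r$ agents is independent of $p$.*

*The resulting $r$-secret linear scheme has order*
$$k=2\lceil(d+2)\Lambda_r\rceil+d+4\le6\lceil d\Lambda_r\rceil+d+4.$$

*Proof.* The order is $2+\kappa+q=2\kappa+d+4$, and the inequality follows from $d+2\le3d$. The rest of the proof has three parts.

**Part 1: optimality.** Suppose that $M$ is invertible. In the coordinates $(z-M^{-1}b^0,\lambda)$, problem (10) has matrices
$$\bar A=\begin{bmatrix}0&-M^\top\\ M&0\end{bmatrix},\qquad \bar B=\begin{bmatrix}0\\ I\end{bmatrix},\qquad \bar Q=\bar B\bar B^\top.$$
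The pair $(\bar A,\bar B)$ is controllable and $(\bar B^\top,\bar A)$ is observable. Under these conditions, the equation
$$\bar A^\top P+P\bar A-P\bar B\bar B^\top P+\bar Q=0$$
has a unique positive semi-definite solution, and $-\bar B^\top P$ is the optimal gain and is stabilizing [19]. Since $\bar A$ is skew-symmetric, that solution is $P=I$. Hence $v=-\lambda$ is optimal and $z(t)\to M^{-1}b^0$.

**Part 2: gains that produce $p$.** Let $\mathcal I=\mathcal V\times\{1,2\}$. For $\gamma\in(\mathbb R^q)^{\mathcal I}$, define
$$\Theta\gamma=\Pi\big((\gamma_{i1}+\gamma_{i2})_{i\in\mathcal V}\big).$$
Fix positive numbers $c=(c_a)_{a\in\mathcal I}$. Suppose that
$$\Theta\gamma=(p,c-\mathbf 1),\qquad g_a=\gamma_a/c_a\quad(a\in\mathcal I).\tag{11}$$
Let $z$ solve $(M_0z)_i=b_i^0+\gamma_{i1}+\gamma_{i2}$ for all $i$. The solution of $M_0z=\beta$ has $y=\Pi\beta$, and $\Pi b^0=(0,\mathbf 1)$. Hence $x=p$ and $s=c$. By (9) and (11), $Mz=b^0$. So these gains produce $p$ whenever $M$ is invertible.

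On the affine space of all $\gamma$ satisfying (11), $\det M$ is a polynomial. That space contains the point
$$\gamma_{i1}=(p_i,\ c_{i1}-1,\ 0,\ 0),\qquad \gamma_{i2}=(0,\ 0,\ c_{i2}-1,\ 0).$$
At this point, $Mz=0$ gives first $\omega=0$, then $s_a/c_a=0$ for all $a$, and finally $x=0$. The polynomial is therefore nonzero, and $M$ is invertible almost everywhere on the affine space.

**Part 3: secrecy.** Let $\mathcal S$ consist of the subsets of $\mathcal I$ that involve at most $r$ agents. For $T\in\mathcal S$ and $a\in\mathcal I$, at most $r$ agents have both of their indices in $T\cup\{a\}$. Every other agent can still choose $\gamma_{i1}+\gamma_{i2}$ arbitrarily. By (5),
$$T\cup\{a\}\ \text{ is free for all }T\in\mathcal S,\ a\in\mathcal I.\tag{12}$$

Let $\Omega$ be the open ball about the origin of radius
$$2+(\sqrt n+\sqrt{2N})\max\|L\|,$$
where the maximum runs over the maps $L$ fixed for the sets $S\in\mathcal S$. Let $\mathcal F_p$ be the set of $g\in\Omega^{\mathcal I}$ for which $M$ is invertible and $M^{-1}b^0$ has position part $p$. We verify the hypothesis of Lemma 2.

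Let $S=\{a_1,\dots,a_{|S|}\}\in\mathcal S$, $\phi$ and $\eta$ be given. For large $K$, choose
$$c_{a_j}=K^j,\qquad c_*=K^{|S|+1},\qquad c_a=c_*\quad(a\notin S).\tag{13}$$
Define $\gamma$ by (8) with $y(p)=(p,c-\mathbf 1)$. The linear part $Y$ of this map does not depend on $K$. Let $\sigma_p$ be the measure of the gains $g_a=\gamma_a/c_a$. Its marginal on $S$ is $\phi$.

For $a\notin S$, equations (8) and (13) give
$$\|g_a\|\le(\sqrt n+\sqrt{2N})\|L\|+1+O(1/K).$$
For large $K$, all gains thus lie in a compact subset of $\Omega$. By absolute continuity and Part 2, $\sigma_p$ is concentrated on $\mathcal F_p$. Hence $\sigma$ is a partial scheme. The leakage of $g_T$ equals that of $\gamma_T$, because the rescaling does not depend on $p$.

If $T\supseteq S$, Lemma 3 with $H=\emptyset$ gives $\ell_T(\sigma)\le\eta+\ell_S(\sigma)$.

Otherwise, let $a_j$ be the first element of $S$ outside $T$, and take $H=\{a_j\}$. The set $T\cup H$ is free by (12). By (13), $c_*$ and the weights of all other elements of $S\setminus T$ are at least $Kc_{a_j}$. Lemma 3 gives
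$$\ell_T(\sigma)\le\eta+\ell_{S\setminus\{a_j\}}(\sigma).$$

Thus (6) holds for large $K$. Lemma 2 provides laws on the sets $\mathcal F_p$ that satisfy (ii), and Part 1 gives (i). ∎

Algorithm 1 collects the construction.

**Algorithm 1. Design of a perfectly secret optimal formation**

*Input:* the graph, the dimension $d$, the threshold $r$ and the formation $p$.

1. Choose $W$ and $C$ by Lemma 1, with $m=d+2$ and $\tau=r$.
2. Form the mixture in Lemma 2, using (7), (8), (11) and (13), and draw the gains from its member indexed by $p$.
3. Give $(g_{i1},g_{i2})$ to agent $i$ and run (10) with $v_i=-\lambda_i$.

**Remark 3.** Theorem 6 is an existence result. The mixture may have infinitely many components, and we do not claim that it can be sampled efficiently. The gains are bounded, but rare draws may have very large carriers and converge very slowly.

### 4.4 A linear scheme with optimal settling time

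If the order is allowed to grow linearly in $r$, a simple design matches Theorem 3 up to a constant factor.

**Proposition 1** (Fast scheme). *Suppose that the graph has a spanning tree of maximum degree $\Delta$. There is an $r$-secret linear scheme of order $4d\Delta r$ with $\|A\|_\infty\le3$ and $\|b\|_\infty\le1$ such that, from $\bar x(0)=0$,*
$$\|x(t)-p\|_\infty\le2^{2r+1}e^{-t/2}.$$

*Proof.* Take a closed walk that traverses each tree edge twice, and mark one visit to each agent. For agent $i$, let $i_0,\dots,i_{2r}=i$ be the segment of length $2r$ ending at its marked visit. The segment uses at least $r$ distinct tree edges, so it meets at least $r+1$ agents.

Fix one scalar coordinate $x$ of agent $i$, with target $p_0$. Draw angles $\theta_0,\dots,\theta_{2r}$ uniformly subject to $\sum_j\theta_j=\arccos p_0$ modulo $2\pi$. Give $\theta_j$ to agent $i_j$. For $j<2r$, that agent also keeps a complex state $\zeta_j$. With $\zeta_{-1}=1$, set
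$$\dot\zeta_j=-\zeta_j+e^{\mathrm i\theta_j}\zeta_{j-1},\qquad \dot x=-x+\operatorname{Re}\big(e^{\mathrm i\theta_{2r}}\zeta_{2r-1}\big).$$
Use independent angles for different coordinates and agents. Any $r$ agents miss an angle in each chain, so the angles they hold are independent and uniform.

The cascade is Hurwitz and has the stated coefficient bounds. Each agent is visited at most $\Delta$ times, and each visit needs at most $2rd$ complex states. Unused states are made to decay at unit rate.

From the zero state, $x(t)=p_0\Pr(X\le t)$, where $X$ is a sum of $2r+1$ independent exponential variables of mean one. Markov's inequality and $\mathbb Ee^{X/2}=2^{2r+1}$ give the error bound. ∎

## 5 Illustrative examples

**Case 1** shows how the graph determines the least order. For $2r\le N-2$, Theorems 1, 2, 4 and 5 give the following exact values.

| Graph | $\Lambda_r$ | All schemes | Linear, public gains |
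|---|---|---|---|
| Path or star | $r$ | $dr$ | $2dr$ |
| Ring | $r/2$ | $\lceil dr/2\rceil$ | $dr$ |
| Complete | $r/(N-r)$ | $\lceil dr/(N-r)\rceil$ | $\lceil 2dr/(N-2r)\rceil$ |

Suppose instead that $|\partial S|\ge h|S|$ whenever $|S|\le N/2$, as in an expander. Theorem 6 then protects against half of the agents with at most $2\lceil(d+2)/h\rceil+d+4$ states each, whatever $N$ is. At the other extreme, $\Lambda_{N-1}=N-1$ on every connected graph. Protection against all agents but one thus requires exactly $d(N-1)$ states each.

**Case 2** is an explicit scheme of least order. Take a ring with $N\ge5$ and $d=1$, and let
$$\dot w_i=-w_i+a_i,\qquad \dot x_i=-x_i+\sin\big(2\pi(w_{i+1}+2w_{i-1}+b_i)\big).$$
Draw the $a_i$ independently and uniformly from $[0,1)$, and set
$$b_i=\frac{\arcsin p_i}{2\pi}-a_{i+1}-2a_{i-1}\pmod 1.$$
Then $x(t)\to p$. For any two agents, the offsets $b_i$ and $b_j$ contain linearly independent integer combinations of the numbers $a_l$ held by the others. Their four stored numbers are therefore independent and uniform. Since $\Lambda_3=3/2$, no scheme with one exogenous state per agent protects against three agents on this ring.

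**Case 3**, taken from [14], shows the mechanism of Lemma 2 in its simplest form. Let $\Pr(Z=j)=2^{-j-1}$ for $j\ge0$. Give three agents, in random order, the entries of one of the triples
$$(2^Z,\ 2^Z,\ -2^{Z+1}),\qquad (1,\ 2^{Z+1},\ -2^{Z+1}).$$
The sums are $0$ and $1$. In both cases, the expected number of entries equal to $2^j$ is $2^{-j}$, and the negative entries have the same law. A single agent thus learns nothing about the sum. The discrepancy at each scale is cancelled by a rarer event at the next scale. Lemmas 2 and 3 produce such a cancellation for a continuum of formations and for all sets of $r$ agents at once.

## 6 Conclusion

Exogenous systems allow single-integrator agents to reach any formation in a known cube while any $r<N$ of their controllers contain no information about it. For $C^1$ controllers with an exponentially stable equilibrium, the least order is $\lceil d\Lambda_r\rceil$. For linear controllers with public gains it is $\lceil d\Lambda_{2r}\rceil$, and $2r<N$ is necessary. Bounded secret gains remove that restriction. They give a linear quadratic optimal design whose total state dimension is within a constant factor of the minimum.

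Three questions remain open. The first is the exact least order of linear schemes with secret gains. The second is whether a linear scheme can have nearly least order and nearly least settling time together on every graph. The third is the extension to teams in which only some agents are actuated.
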